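# A Short Proof of the Oracle Property for Time Series Partially Linear Models under Added Design and Kernel Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Li and You (2014) stated that SCAD-penalized profile least squares has the oracle property in a partially linear model with autoregressive errors. We show by an example that their assumptions do not suffice, and we give a short proof of a corrected theorem. The correction requires a stationary ergodic design whose centered regressors have summable conditional cross moments, and a mild regularity condition on the kernel. Independent and identically distributed designs are included. The proof uses only the largest entry and the bias of the smoother matrix, and it derives the rate, sparsity and normality from one equation. It covers the global minimizer and needs neither a fourth error moment nor undersmoothing. For strongly mixing designs and light-tailed kernels of bounded variation, we also find the exact condition under which the original conclusion holds.

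*AMS 2000 classifications:* primary 62G20; secondary 62J07, 62M10.

*Key words and phrases:* Autoregressive error; Oracle property; Partially linear model; SCAD.

## 1 Introduction

A partially linear model keeps interpretable coefficients for most explanatory variables and leaves the effect of one variable unspecified. Engle *et al.* (1986) used it for data recorded over time. With autoregressive errors it reads

$$y_t=\mathbf X_t^T\boldsymbol\beta+g(z_t)+\varepsilon_t,\qquad \varepsilon_t=\sum_{j=1}^q\gamma_j\varepsilon_{t-j}+\eta_t, \tag{1.1}$$

where $\mathbf X_t\in\mathbb R^p$, $z_t\in[0,1]$, and $p,q$ are fixed.

Root-$n$ estimation of $\boldsymbol\beta$ by partialling out $z_t$ goes back to Robinson (1988) and Speckman (1988). Fan and Li (2001) introduced the oracle property of the smoothly clipped absolute deviation (SCAD) penalty. Xie and Huang (2009) proved it for the global minimizer in partially linear models with independent data and spline smoothing. For time series, Wang, Li and Tsai (2007) selected regressors and lags jointly in a linear model, and Kato and Shiohama (2009) studied selection in a semiparametric model. The closest work is Li, Li and You (2014), hereafter LLY. Their main result, Theorem 3 together with the supporting Theorems 1 and 2, is the oracle property for $(\boldsymbol\beta,\boldsymbol\gamma)$ in (1.1).

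That result cannot be proved exactly as printed. Its assumptions allow $\mathbf X_t$ to depend on $z_{t-1}$, and Section 4 shows that root-$n$ consistency can then fail. We therefore prove its full conclusion under added conditions, all of which are listed in Remark 1.

The usual route to such a result expands the smoother by means of uniform rates for kernel averages, as in Fan and Huang (2005). It then follows Fan and Li (2001) through separate arguments for the rate, sparsity and normality. (LLY's proofs are in a supplement that we have not seen.) Our proof rests on two observations.

1. The condition $nh^4\to\infty$ makes every entry of the smoother matrix $o_p(n^{-3/4})$. This crude bound controls every term that contains smoothed noise, with no exponential inequality, blocking or $U$-statistic projection.
2. The least squares criterion is a polynomial with convergent coefficients. Hence one first-order equation yields all three conclusions.

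Several ingredients are borrowed. The use of $o_p(n^{-1/4})$ nuisance errors and conditional moment bounds comes from the line of Robinson (1988), Speckman (1988) and Donald and Newey (1994). Bounding kernel averages through the empirical distribution function is due to Nadaraya (1965); see also Schuster (1969). The martingale score is as in Wang, Li and Tsai (2007), and comparing the score with the slope of the penalty is the idea of Fan and Li (2001).

Section 2 defines the estimator, and Section 3 states its oracle property. Section 4 treats mixing designs and gives the counterexample. Section 5 concludes. Appendix A contains the entire short proof. Appendix B is needed only for Section 4.

## 2 The Penalized Profile Least Squares Estimator

For a kernel $K$ and a bandwidth $h$, put

$$m_j(z)=\frac1{nh}\sum_{s=1}^n\Big(\frac{z_s-z}h\Big)^jK\Big(\frac{z_s-z}h\Big).$$

The local linear weight of $z'$ at $z$ is

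$$S(z,z')=\frac{\{m_2(z)-m_1(z)u\}K(u)}{nh\{m_0(z)m_2(z)-m_1(z)^2\}},\qquad u=\frac{z'-z}h. \tag{2.1}$$

These weights reproduce linear functions. Let $\mathbf S$ be the matrix with entries $S_{ts}=S(z_t,z_s)$, and set $y_t^*=y_t-\sum_sS_{ts}y_s$ and $\mathbf X_t^*=\mathbf X_t-\sum_sS_{ts}\mathbf X_s$. LLY estimate $\boldsymbol\theta=(\boldsymbol\beta^T,\boldsymbol\gamma^T)^T$ by minimizing

$$V_n(\boldsymbol\theta)=L_n(\boldsymbol\theta)+n\sum_{i=1}^pp_{\lambda_n}(|\beta_i|)+n\sum_{j=1}^qp_{\mu_n}(|\gamma_j|),$$

where

$$L_n(\boldsymbol\theta)=\sum_{t=q+1}^n\Big\{y_t^*-\mathbf X_t^{*T}\boldsymbol\beta-\sum_{j=1}^q\gamma_j(y_{t-j}^*-\mathbf X_{t-j}^{*T}\boldsymbol\beta)\Big\}^2 .$$

The SCAD penalty is given by $p_\lambda(0)=0$ and $p'_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ for $x>0$, with $a>2$ fixed. Throughout we take

$$\lambda_n,\mu_n\to0,\qquad \sqrt n\lambda_n,\ \sqrt n\mu_n\to\infty. \tag{2.2}$$

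For SCAD, (2.2) is equivalent to the penalty conditions in LLY's Theorem 3, because their $a_n$ and $b_n$ then vanish for large $n$.

## 3 Selection Consistency and Asymptotic Normality

Let $\boldsymbol\theta^0$ be the true parameter. The subvectors $\boldsymbol\theta_1$ and $\boldsymbol\theta_2$ collect the coordinates at which $\boldsymbol\theta^0$ is nonzero and zero, respectively. Define

$$\mathbf M(z)=E(\mathbf X_t\mid z_t=z),\qquad \mathbf U_t=\mathbf X_t-\mathbf M(z_t),\qquad \mathbf L_t=\mathbf U_t-\sum_{j=1}^q\gamma_j^0\mathbf U_{t-j}.$$

Put $\mathbf B=E\mathbf L_t\mathbf L_t^T$, $\mathbf F=(E\varepsilon_i\varepsilon_j)_{i,j=1}^q$ and $\boldsymbol\Sigma=\mathrm{diag}(\mathbf B,\mathbf F)$. Let $\boldsymbol\Sigma_0$ be the submatrix of $\boldsymbol\Sigma$ belonging to $\boldsymbol\theta_1$. Sequences are indexed by $\mathbb Z$, and $\mathcal Z=\sigma(z_t:t\in\mathbb Z)$.

**Assumption 1.** The $\eta_t$ are i.i.d. with mean zero and variance $\sigma_\eta^2\in(0,\infty)$. The polynomial $1-\sum_j\gamma_j^0\zeta^j$ has no root in $|\zeta|\le1$, and $\{\varepsilon_t\}$ is stationary. Thus $\varepsilon_t=\sum_{l\ge0}\psi_l\eta_{t-l}$ with $\sum_l|\psi_l|<\infty$.

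**Assumption 2.** The design $\{(\mathbf X_t,z_t)\}$ is strictly stationary, ergodic and independent of $\{\eta_t\}$. Also $E\|\mathbf X_t\|^2<\infty$ and $\mathbf B$ is positive definite.

**Assumption 3.** On $[0,1]$, the density $f$ of $z_t$ is positive and Lipschitz, and $g$ and $\mathbf M$ are twice continuously differentiable. The strong mixing coefficients of $\{z_t\}$ are summable.

**Assumption 4.** $K$ is a symmetric density, $\rho_2=\int u^2K(u)\,du<\infty$, and $(1+u^2)K(u)$ has bounded variation. The bandwidth satisfies $nh^4\to\infty$ and $nh^6\to0$.

**Assumption 5.** $\sum_{k\ge0}E\|E(\mathbf U_0\mathbf U_k^T\mid\mathcal Z)\|<\infty$.

**Remark 1.** These assumptions differ from LLY's in three ways.

*Made explicit.* We read their independence of errors and regressors as independence of the two sequences. We also state stationarity and ergodicity of the design, which their list omits.

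*Added.* Assumption 5 is new, and Section 4 shows that it cannot simply be deleted. It holds for every i.i.d. design with a finite second moment, since the terms with $k\ge1$ vanish. It also holds if $\mathbf U_t=\boldsymbol\Gamma(z_t)\boldsymbol\zeta_t$, where $\boldsymbol\Gamma$ is bounded and $\{\boldsymbol\zeta_t\}$ is centered, independent of $\mathcal Z$, and has absolutely summable autocovariances.

The variation condition on $K$ is also new, and we do not claim that it is necessary. It is automatic for any kernel allowed by LLY that has finitely many monotone pieces. Remark 2 gives an alternative for rough kernels.

*Removed.* We do not need a fourth moment of $\eta_t$, mixing of $\{\varepsilon_t\}$, or bounds on joint densities. Their condition $h=o(n^{-1/5})$ is relaxed to $h=o(n^{-1/6})$.

**Theorem 1.** *Let Assumptions 1–5 and (2.2) hold. With probability tending to one $V_n$ has a global minimizer, and any sequence of global minimizers is consistent. Every consistent sequence $\widehat{\boldsymbol\theta}$ of local minimizers satisfies*

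(i) $\widehat{\boldsymbol\theta}-\boldsymbol\theta^0=O_p(n^{-1/2})$;

(ii) $P(\widehat{\boldsymbol\theta}_2=\mathbf 0)\to1$;

(iii) $\sqrt n(\widehat{\boldsymbol\theta}_1-\boldsymbol\theta_1^0)\xrightarrow{\mathcal D}N(\mathbf 0,\sigma_\eta^2\boldsymbol\Sigma_0^{-1})$.

Parts (i)–(iii) are the conclusions of LLY's Theorems 1–3 under (2.2).

## 4 The Exact Condition for Mixing Designs

One might hope to replace Assumption 5 by extending LLY's mixing condition to $\mathbf X_t$. The next theorem says when this works. Define

$$\mathbf W_t=\mathbf L_t-\sum_{j=1}^q\gamma_j^0\mathbf L_{t+j},\qquad \boldsymbol\omega(z)=E(\mathbf W_t\mid z_t=z).$$

**Theorem 2.** *Let Assumptions 1–4 and (2.2) hold with $h=o(n^{-1/5})$. Suppose that the design has strong mixing coefficients $\alpha(l)=O(l^{-5/2})$ and that $(1+|u|)^5K(u)$ has bounded variation.*

(a) *If $\boldsymbol\omega(z_t)=\mathbf 0$ a.s., then all conclusions of Theorem 1 hold.*

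(b) *If $\beta_i^0\ne0$ and $E\{\omega_i(z_t)g''(z_t)\}\ne0$ for some $i$, then no sequence of local minimizers of $V_n$ is root-$n$ consistent.*

Since $g''$ can be any continuous function, in this setting the oracle property holds for all $\boldsymbol\beta^0$ and $g$ if and only if $\boldsymbol\omega(z_t)=\mathbf 0$ a.s. Lin and Carroll (2001) found a bias of the same kind for profile-kernel estimators with clustered data.

**Example.** Take $p=q=1$, $\beta^0=1$, $\gamma^0=1/2$ and $g(z)=z^3$. Let the $z_t$ be i.i.d. uniform on $[0,1]$ and independent of the standard normal $\eta_t$, and set $X_t=z_{t-1}-1/2$. Use the Gaussian kernel and any bandwidth allowed by LLY.

Here $M=0$, $B=5/48$, and $\{(z_t,\varepsilon_t)\}$ is geometrically mixing, so all eight assumptions of LLY hold. However,

$$W_t=\tfrac54X_t-\tfrac12(X_{t-1}+X_{t+1}),\qquad \omega(z)=-\tfrac12\big(z-\tfrac12\big),\qquad E\{\omega(z_t)g''(z_t)\}=-\tfrac14 .$$

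By Theorem 2(b), the conclusions of their Theorems 1 and 3 fail.

## 5 Concluding Remarks

The proof of Theorem 1 uses the smoother only through Lemma 1 below. It therefore applies to any $\mathcal Z$-measurable linear smoother that satisfies the same bounds. Assumption 5 is a sufficient condition, and we have an exact condition only in the setting of Theorem 2. We have not treated tuning sequences outside (2.2), or LLY's separate result on estimating $g$.

## Appendix A: Proof of Theorem 1

We write $C$ for a generic constant, and $\|\cdot\|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. Bounds on conditional moments are turned into bounds in probability by the conditional Markov inequality.

For a function $\phi$ on an interval $I$, let $\|\phi\|_I$ be $\sup_I|\phi|$ plus its total variation on $I$. Integration by parts gives, for a finite signed measure $\nu$ on $[0,1]$,

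$$\Big|\int\phi\,d\nu\Big|\le\|\phi\|_{[0,1]}\,\sup_z|\nu[0,z]|. \tag{A.1}$$

**Lemma 1.** *Let Assumptions 3 and 4 hold. For $G\in C^2[0,1]$, let $\mathbf b$ have entries $b_t=G(z_t)-\sum_sS_{ts}G(z_s)$. Then $\mathbf S$ is well defined with probability tending to one, and*

$$\tau:=\max_{t,s}|S_{ts}|=o_p(n^{-3/4}),\qquad |\mathbf b|_\infty=o_p(1),\qquad \|\mathbf b\|=o_p(n^{1/4}).$$

*Proof.* Let $d_n$ be the supremum distance between the empirical and true distribution functions of $z_t$. By summability of the mixing coefficients, the empirical one has variance at most $C/n$ at each point. Using $J=\lceil n^{1/3}\rceil$ quantiles and monotonicity, we get $Ed_n^2\le C(J/n+J^{-2})$. Hence $d_n=O_p(n^{-1/3})=o_p(h)$.

Extend $f$ by zero. By (A.1), uniformly in $z\in[0,1]$,

$$\Big|m_j(z)-\int u^jK(u)f(z+hu)\,du\Big|\le Cd_n/h=o_p(1),\qquad j=0,1,2. \tag{A.2}$$

The integrals are bounded. For one choice of sign, their $2\times2$ moment matrix dominates

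$$\Big(\min_{[0,1]}f\Big)\int_0^{1/(2h)}(1,\pm u)^T(1,\pm u)K(u)\,du,$$

which has a positive definite limit. So with probability tending to one, $|m_j|\le C$ and $m_0m_2-m_1^2\ge1/C$ on $[0,1]$. On this event, since $K(u)$ and $uK(u)$ are bounded, (2.1) gives $\tau\le C/(nh)=o(n^{-3/4})$.

The weights reproduce linear functions, and $|u|\le1/h$ in (2.1). Taylor's formula therefore gives

$$|b_t|\le C\sum_s|S_{ts}|(z_s-z_t)^2\le C\{h^2+h|m_1(z_t)|\}\le Ch .$$

Put $\rho(z)=\min(z,1-z)$. For every real $u$ we have $|f(z+hu)-f(z)|\le Ch|u|/\rho(z)$. As $\int uK(u)\,du=0$, (A.2) yields

$$|m_1(z)|\le C\min\{1,h/\rho(z)\}+Cd_n/h.$$

Finally, $E\min\{1,h/\rho(z_t)\}^2\le Ch$, so $\|\mathbf b\|^2=O_p(nh^3+n^{1/3})=o_p(n^{1/2})$. ∎

Put $\boldsymbol\xi_t=(\varepsilon_t,\mathbf U_t^T)^T$ and $\boldsymbol\xi_t^*=(y_t^*-\mathbf X_t^{*T}\boldsymbol\beta^0,\mathbf X_t^{*T})^T$. For $0\le j,k\le q$, let

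$$\mathbf R_{jk}=\sum_{t=q+1}^n\boldsymbol\xi_{t-j}\boldsymbol\xi_{t-k}^T,\qquad \mathbf R_{jk}^*=\sum_{t=q+1}^n\boldsymbol\xi_{t-j}^*\boldsymbol\xi_{t-k}^{*T}.$$

**Lemma 2.** *Under Assumptions 1–5, $\mathbf R_{jk}^*-\mathbf R_{jk}=o_p(n)$, and its first row and first column are $o_p(\sqrt n)$.*

*Proof.* Let $\mathbf e\in\mathbb R^n$ list one coordinate of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$. Its starred version is $\mathbf e+\mathbf r$ with $\mathbf r=\mathbf b-\mathbf S\mathbf e$, where $\mathbf b$ is the vector of Lemma 1 for $g$ or for a coordinate of $\mathbf M$.

By Assumptions 1, 2 and 5, $N=\sum_{s,t}|E(e_se_t\mid\mathcal Z)|$ is $O_p(n)$. For every $\mathcal Z$-measurable vector $\mathbf a$,

$$E\{(\mathbf a^T\mathbf e)^2\mid\mathcal Z\}\le N|\mathbf a|_\infty^2. \tag{A.3}$$

Applied to the rows of $\mathbf S$, this gives $E(\|\mathbf S\mathbf e\|^2\mid\mathcal Z)\le nN\tau^2=o_p(\sqrt n)$. Hence $\|\mathbf r\|=o_p(n^{1/4})$.

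Let a tilde mark a second coordinate. An entry of $\mathbf R_{jk}^*-\mathbf R_{jk}$ has the form

$$\mathbf e^T\mathbf P\tilde{\mathbf r}+\mathbf r^T\mathbf P\tilde{\mathbf e}+\mathbf r^T\mathbf P\tilde{\mathbf r},$$

where $\mathbf P$ is a 0–1 matrix with at most one 1 in each row and column. By Cauchy–Schwarz, the sum is $o_p(n)$ and its last term is $o_p(\sqrt n)$. By (A.3), $\mathbf e^T\mathbf P\tilde{\mathbf b}$ and $\mathbf b^T\mathbf P\tilde{\mathbf e}$ are $o_p(\sqrt n)$.

In the first row and column, the remaining terms have the form $\boldsymbol\varepsilon^T\mathbf Q\mathbf e$, where $\mathbf Q$ is $\mathcal Z$-measurable with entries bounded by $\tau$. We show that they are $O_p(n\tau)=o_p(n^{1/4})$.

If $\mathbf e$ comes from $\mathbf U_t$, independence gives

$$E\{(\boldsymbol\varepsilon^T\mathbf Q\mathbf e)^2\mid\mathcal Z\}\le\tau^2N\sum_{s,t}|E\varepsilon_s\varepsilon_t|\le Cn\tau^2N.$$

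If $\mathbf e=\boldsymbol\varepsilon$, write

$$\boldsymbol\varepsilon^T\mathbf Q\boldsymbol\varepsilon=\sum_{l,l'}\psi_l\psi_{l'}\sum_{s,t}Q_{st}\eta_{s-l}\eta_{t-l'}$$

and condition on $\mathcal Z$. In the inner sum, the terms with $s-l=t-l'$ have total absolute mean at most $\sigma_\eta^2n\tau$. The sum of the other terms has second moment at most $2\sigma_\eta^4n^2\tau^2$. Since $\sum_l|\psi_l|<\infty$, it follows that $E(|\boldsymbol\varepsilon^T\mathbf Q\boldsymbol\varepsilon|\mid\mathcal Z)\le Cn\tau$. ∎

**Proof of Theorem 1.** *Step 1: the criterion.* With $\mathbf c=(c_0,\dots,c_q)^T=(1,-\boldsymbol\gamma^T)^T$ and $\mathbf v=(1,(\boldsymbol\beta^0-\boldsymbol\beta)^T)^T$,

$$L_n(\boldsymbol\theta)=\sum_{j,k=0}^qc_jc_k\,\mathbf v^T\mathbf R_{jk}^*\mathbf v .$$

An ergodic sequence and an independent i.i.d. sequence are jointly ergodic. So the ergodic theorem and Lemma 2 give

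$$\mathbf R_{jk}^*/n\xrightarrow{P}E\boldsymbol\xi_{-j}\boldsymbol\xi_{-k}^T. \tag{A.4}$$

Thus the coefficients of the polynomial $L_n/n$ converge to those of

$$\ell(\boldsymbol\theta)=E\Big(\sum_jc_j\mathbf v^T\boldsymbol\xi_{-j}\Big)^2=\sigma_\eta^2+E\Big\{\sum_{j\ge1}(\gamma_j-\gamma_j^0)\varepsilon_{-j}\Big\}^2+E\Big\{\sum_jc_j(\boldsymbol\beta-\boldsymbol\beta^0)^T\mathbf U_{-j}\Big\}^2,$$

whose Hessian at $\boldsymbol\theta^0$ is $2\boldsymbol\Sigma$.

The gradient of $L_n$ at $\boldsymbol\theta^0$ involves only the first rows and columns of the $\mathbf R_{jk}^*$. Lemma 2 therefore gives

$$\boldsymbol\Delta_n:=-\frac{\nabla L_n(\boldsymbol\theta^0)}{2\sqrt n}=\frac1{\sqrt n}\sum_{t=q+1}^n\eta_t(\mathbf L_t^T,\varepsilon_{t-1},\dots,\varepsilon_{t-q})^T+o_p(1). \tag{A.5}$$

The summands are martingale differences for the filtration generated by the whole design and $\{\eta_s:s\le t\}$, and their covariance is $\sigma_\eta^2\boldsymbol\Sigma$. Normalized sums of stationary ergodic square-integrable martingale differences are asymptotically normal, with the covariance of one summand (Billingsley, 1961, and the Cramér–Wold device). Hence $\boldsymbol\Delta_n\xrightarrow{\mathcal D}N(\mathbf 0,\sigma_\eta^2\boldsymbol\Sigma)$.

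*Step 2: consistency.* For any $\mathbf v\ne\mathbf 0$, the sequence $\mathbf v^T\boldsymbol\xi_t$ has positive variance, because $\sigma_\eta^2>0$ and $\mathbf B$ is positive definite. Its autocovariances tend to zero, so its spectral measure has no atoms and no nonzero finite filter annihilates it. By compactness and homogeneity, there is $\kappa>0$ such that

$$E\Big(\sum_jc_j\mathbf v^T\boldsymbol\xi_{-j}\Big)^2\ge\kappa\|\mathbf c\|^2\|\mathbf v\|^2\quad\text{for all }\mathbf c\in\mathbb R^{q+1},\ \mathbf v\in\mathbb R^{p+1}.$$

Apply this first to $\ell$ itself, together with (A.4), and then to the last two terms of $\ell$. We obtain

$$\sup_{\boldsymbol\theta}\Big|\frac{L_n(\boldsymbol\theta)}{n\ell(\boldsymbol\theta)}-1\Big|=o_p(1),\qquad \ell(\boldsymbol\theta)\ge\sigma_\eta^2+\kappa\|\boldsymbol\theta-\boldsymbol\theta^0\|^2 .$$

In particular, $\boldsymbol\Sigma$ is positive definite, and $V_n$ attains its minimum with probability tending to one. A global minimizer satisfies

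$$\{1-o_p(1)\}\,\ell(\widehat{\boldsymbol\theta})\le V_n(\boldsymbol\theta^0)/n=\sigma_\eta^2+o_p(1),$$

so it is consistent.

*Step 3: the oracle property.* Let $\widehat{\boldsymbol\theta}$ be a consistent local minimizer with coordinates $\widehat\theta_{(k)}$, and put $\boldsymbol\delta=\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta^0)$. Let $\boldsymbol\Sigma_n$ be the average of $\nabla^2L_n/(2n)$ over the segment from $\boldsymbol\theta^0$ to $\widehat{\boldsymbol\theta}$. By (A.4), $\boldsymbol\Sigma_n\xrightarrow{P}\boldsymbol\Sigma$. Whenever $\widehat\theta_{(k)}\ne0$, the first-order condition is

$$(\boldsymbol\Delta_n-\boldsymbol\Sigma_n\boldsymbol\delta)_k=\tfrac12\sqrt n\,p'_\lambda(|\widehat\theta_{(k)}|)\,\mathrm{sgn}\,\widehat\theta_{(k)}, \tag{A.6}$$

where $\lambda$ is $\lambda_n$ or $\mu_n$ as appropriate.

If $\theta^0_{(k)}\ne0$, then with probability tending to one (A.6) applies and its right side is zero. If $\theta^0_{(k)}=0$, then either $\delta_k=0$, or (A.6) applies and its right side times $\delta_k$ is nonnegative. Multiplying by $\delta_k$ and summing gives

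$$\boldsymbol\delta^T\boldsymbol\Sigma_n\boldsymbol\delta\le\boldsymbol\delta^T\boldsymbol\Delta_n.$$

Hence $\boldsymbol\delta=O_p(1)$, which is (i).

The left side of (A.6) is now $O_p(1)$. If $\theta^0_{(k)}=0$, then $|\widehat\theta_{(k)}|<\lambda$ with probability tending to one. A nonzero $\widehat\theta_{(k)}$ would then make the right side $\pm\sqrt n\lambda/2$, which diverges. This proves (ii).

The remaining equations read $\{\boldsymbol\Sigma_0+o_p(1)\}\boldsymbol\delta_1=\boldsymbol\Delta_{n,1}$, where the subscript 1 marks the block of $\boldsymbol\theta_1$. This proves (iii). ∎

**Remark 2.** In Theorem 1, the variation condition on $K$ may be replaced by the following: $K(u)\le C(1+|u|)^{-7/2}$, and $K$ is bounded away from zero on some interval.

Indeed, apply (A.2) to a symmetric step function lying below $K$. This bounds the matrix $(m_{i+j})_{i,j=0}^1$ from below, so $|S_{ts}|\le C(nh)^{-1}(1+|u|)^{-5/2}$. When $d_n\le h$, every interval of length $h$ contains at most $Cnh$ of the $z_s$. Hence $|b_t|\le Ch^2\sum_{0\le k\le1/h}(1+k)^{-1/2}\le Ch^{3/2}$, and Lemma 1 follows.

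## Appendix B: Proof of Theorem 2

We replace (A.3) by a bound that is uniform over functions of bounded variation. This is a stochastic equicontinuity argument in the spirit of Andrews (1994).

*Step 1: a maximal inequality.* Let $A_t$ be a coordinate of $\mathbf U_t$ or $\mathbf W_t$, and define

$$\nu(I)=\sum_{t=1}^n\{A_t1(z_t\in I)-EA_t1(z_t\in I)\}.$$

We claim that

$$\sup_z|\nu[0,z]|=O_p(n^{0.7}). \tag{B.1}$$

The sequence $(A_t,z_t)$ is mixing at the rate $O(l^{-5/2})$. Treating positive and negative parts separately, we may assume $A_t\ge0$. Since $EA_t^2<\infty$, replacing $A_t$ by $\min(A_t,n^{0.3})$ changes the supremum by $O(n^{0.7})$ in mean. After this replacement, $EA_t^4\le Cn^{0.6}$.

Davydov's (1968) inequality states that $|\mathrm{Cov}(Y,Y')|\le C\alpha^{1/2}(EY^4\,EY'^4)^{1/4}$, where $\alpha$ is the mixing coefficient between $Y$ and $Y'$. It gives $E(\int\phi\,d\nu)^2\le Cn^{1.3}$ for every nonrandom $\phi$ with $|\phi|\le1$. Averaging over all choices $\phi=\pm1$ on the cells $I$ of a partition gives $\sum_IE\nu(I)^2\le Cn^{1.3}$.

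Now use the Rademacher–Menshov decomposition with $J=\lceil\log_2n\rceil$. Each interval $[0,i2^{-J}]$ is a union of at most one dyadic cell from each level, so the maximum over these intervals is $O_p(n^{0.65}\log n)$. By monotonicity, the points between grid points add at most $Cn^{0.3}$. This proves (B.1).

*Step 2: variation of the weights.* Work on the event from the proof of Lemma 1, intersected with $\{d_n\le h\}$. Every interval of length $h$ then contains at most $Cnh$ of the $z_s$. Divide $[0,1]$ into $\lceil1/h\rceil$ closed intervals $I$ of equal length. The norm $\|\cdot\|_I$ is submultiplicative.

With $u=(z'-z)/h$ and $j\le3$, the function $z\mapsto u^jK(u)$ has norm at most $C\{1+\mathrm{dist}(z',I)/h\}^{j-5}$ on $I$. Summing over $z'=z_s$ gives $\|m_j\|_I\le C$. So by (2.1),

$$\|S(\cdot,z')\|_I\le C(nh)^{-1}\{1+\mathrm{dist}(z',I)/h\}^{-4}. \tag{B.2}$$

Thus $\mathbf S$ has bounded absolute row and column sums, and hence bounded operator norm. Summing (B.2) over $I$, and using (2.1) directly for the second argument, we get

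$$\|S(\cdot,z')\|_{[0,1]}+\|S(z,\cdot)\|_{[0,1]}\le C/(nh). \tag{B.3}$$

For $G\in C^2[0,1]$, put $b(z)=G(z)-\sum_sS(z,z_s)G(z_s)$. Subtracting from $G$ its tangent at a point of $I$ leaves $b$ unchanged, and (B.2) then gives $\|b\|_I\le Ch^2$. Hence

$$\sup|b|\le Ch^2,\qquad \|b\|_{[0,1]}\le Ch. \tag{B.4}$$

For fixed $z\in(0,1)$, (A.2) gives $(m_0,m_1,m_2)\xrightarrow{P}f(z)(1,0,\rho_2)$. Expand $G$ to second order at $z$. The remainder contributes $o(h^2)$, by (B.2) and the continuity of $G''$. Therefore

$$\frac{b(z)}{h^2}=-\frac{G''(z)}2\,\frac{m_2^2-m_1m_3}{m_0m_2-m_1^2}+o(1)\xrightarrow{P}-\frac{\rho_2G''(z)}2. \tag{B.5}$$

*Step 3: the score.* Let $\mathbf u$, $\mathbf u^*$ and $\mathbf w$ list the $i$th coordinates of $\mathbf U_t$, $\mathbf X_t^*$ and $\mathbf W_t$. Since $E(\mathbf U_t\mid z_t)=\mathbf 0$, the bounds (A.1), (B.1) and (B.3) give $\|\mathbf S\mathbf u\|=O_p(n^{0.2}/h)$. Together with (B.4), this yields

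$$\|\mathbf u^*-\mathbf u\|=O_p(n^{0.2}/h)=o_p(\sqrt n).$$

The parts of Lemma 2 that concern only $\boldsymbol\varepsilon$ did not use Assumption 5. Hence (A.4) and the $\boldsymbol\gamma$-coordinates of (A.5) remain valid.

Let $\mathbf T$ be the matrix of the filter $\mathbf e\mapsto(e_t-\sum_j\gamma_j^0e_{t-j})_{t=q+1}^n$, and take $G=g$. Then

$$\sqrt n(\boldsymbol\Delta_n)_i=(\mathbf T^T\mathbf T\mathbf u^*)^T\{(\mathbf I-\mathbf S)\boldsymbol\varepsilon+\mathbf b\}.$$

The vector $\mathbf T^T\mathbf T\mathbf u$ equals $\mathbf w$ except in its first and last $q$ entries. So $\mathbf T^T\mathbf T\mathbf u^*=\mathbf w+\mathbf d$ with $\|\mathbf d\|=O_p(n^{0.2}/h)$.

If $\mathbf a$ depends only on the design, then $E\{(\mathbf a^T\boldsymbol\varepsilon)^2\mid\text{design}\}\le C\|\mathbf a\|^2$. Thus $\mathbf d^T(\mathbf I-\mathbf S)\boldsymbol\varepsilon=o_p(\sqrt n)$. By (B.4), $\mathbf d^T\mathbf b=O_p(n^{0.7}h)=o_p(\sqrt n)$. By (A.1), (B.1) and (B.4), $\mathbf w^T\mathbf b$ differs from $n\int b\,\omega_if$ by $O_p(n^{0.7}h)$. We conclude that

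$$(\boldsymbol\Delta_n)_i=\frac{\mathbf w^T(\mathbf I-\mathbf S)\boldsymbol\varepsilon}{\sqrt n}+\sqrt n\int_0^1b(z)\omega_i(z)f(z)\,dz+o_p(1). \tag{B.6}$$

*Part (a).* The integral in (B.6) vanishes. The argument used for $\mathbf S\mathbf u$ now gives $\|\mathbf S^T\mathbf w\|=o_p(\sqrt n)$, so $\mathbf w^T\mathbf S\boldsymbol\varepsilon=o_p(\sqrt n)$. Also

$$\mathbf w^T\boldsymbol\varepsilon=\sum_{t=q+1}^n(\mathbf L_t)_i\,\eta_t+O_p(1).$$

Hence (A.5) holds. By mixing and square integrability, the autocovariances of $\mathbf U_t$ tend to zero. Steps 2 and 3 of the proof of Theorem 1 now apply unchanged.

*Part (b).* The first term on the right of (B.6) is $O_p(1)$. By (B.4), (B.5) and dominated convergence, the second term is

$$-\tfrac12\rho_2\sqrt n\,h^2\big[E\{\omega_i(z_t)g''(z_t)\}+o_p(1)\big],$$

which diverges because $nh^4\to\infty$. At a root-$n$ consistent local minimizer, however, (A.6) and $\beta_i^0\ne0$ would give $(\boldsymbol\Delta_n)_i=(\boldsymbol\Sigma_n\boldsymbol\delta)_i=O_p(1)$. This is a contradiction. ∎
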